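\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.3in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\iA}{\boldsymbol{A}}
\newcommand{\uA}{\underline{A}}
\newcommand{\oA}{\overline{A}}
\newcommand{\Ac}{A^c}
\newcommand{\Ad}{A^\Delta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Short proofs for column sufficiency and related properties under interval uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hlad\'{\i}k determined when all members of an interval matrix are column sufficient in two cases: an $M$-matrix midpoint with an irreducible radius, and symmetric data with a positive semidefinite midpoint. We prove each of these criteria in a few lines, using one inequality and one eigenvector. The proofs also need weaker assumptions. In the first case the midpoint may be any $Z$-matrix, and in the second it need not be semidefinite. For a $Z$-matrix midpoint and an arbitrary radius, the property is decided by one linear program. The same inequalities yield Hlad\'{\i}k's special-case criteria for copositive, semimonotone, principally nondegenerate, $R_0$- and $R$-matrices.
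\end{abstract}

\section{Introduction}

\paragraph{Linear complementarity problem.}
For $A\in\R^{n\times n}$ and $q\in\R^n$, the linear complementarity problem (LCP) asks for a vector $z$ with
$$
z\geq0,\quad Az+q\geq0,\quad z^T(Az+q)=0.
$$
Much of its theory is organized by classes of matrices \cite{CPS}. For instance, the solution set is convex for all $q$ exactly when $A$ is column sufficient, a notion due to Cottle, Pang and Venkateswaran \cite{CPV}.

\paragraph{Interval uncertainty.}
Fix a midpoint $\Ac\in\R^{n\times n}$ and an entrywise nonnegative radius $\Ad\in\R^{n\times n}$. They determine the bounds $\uA:=\Ac-\Ad$ and $\oA:=\Ac+\Ad$ and the interval matrix
$$
\iA:=\{A\in\R^{n\times n};\ \uA\leq A\leq\oA\}.
$$
A property shared by all members of $\iA$ is said to hold \emph{strongly}.

Strong positive (semi)definiteness was characterized by Rohn \cite{Roh}, and the strong $P$-matrix property by Bia{\l}as and Garloff \cite{BG} and by Rohn and Rex \cite{RR}. Hlad\'{\i}k \cite{Hla} treated several further classes from LCP theory, and Hlad\'{\i}k and Rada \cite{HR} continued with the horizontal LCP. All proposition numbers of \cite{Hla}, and all comparisons with its proofs, refer to the arXiv version.

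\paragraph{Problem statement.}
No result of \cite{Hla} is labelled as the main theorem. We give that role to the two with the most substantial proofs, Propositions~12 and~13:
\begin{enumerate}[(A)]
\item
If $\Ac$ is an $M$-matrix and $\Ad$ is irreducible, then strong column sufficiency of $\iA$ is equivalent to $\uA$ being an $M_0$-matrix.
\item
If $\Ac,\Ad$ are symmetric and $\Ac$ is positive semidefinite, then strong column sufficiency of $\iA$ is equivalent to its strong positive semidefiniteness.
\end{enumerate}
The symmetry in (B) is introduced in \cite[Section~2.3]{Hla} and is not repeated in Proposition~13 there. Example~\ref{exSym} shows that (B) is false without it.

Our goal is a short proof of (A) and (B). It is given, in a more general form, in Propositions~\ref{propZ} and~\ref{propSym}. These rely only on the Perron--Frobenius theorem and the spectral theorem, and no result of \cite{Hla} is used. Afterwards we derive all the other criteria that \cite{Hla} gives for special midpoints.

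\paragraph{Notation.}
Inequalities, absolute values and signs are taken entrywise, with $\sgn(0)=0$. We write $x\lneqq y$ when $x\leq y$ and $x\neq y$. Further, $e$ is the all-ones vector, $e_i$ the $i$th unit vector, $I_n$ the identity matrix and $\rho$ the spectral radius. The submatrix of $A$ with rows $I$ and columns $J$ is $A_{I,J}$. The diagonal matrix with diagonal $s$ is $D_s$, and
$$
S_x:=D_{\sgn(x)}\quad(x\in\R^n),\qquad
A_{ss}:=\Ac-D_s\Ad D_s\in\iA\quad(s\in\{\pm1\}^n).
$$
Positive (semi)definiteness of $A$ refers to the form $x^TAx$, whether or not $A$ is symmetric.

\section{Particular matrix classes}

A \emph{$Z$-matrix} has the form $B=\sigma I_n-N$ with $\sigma\in\R$ and $N\geq0$. Put $\tau(B):=\sigma-\rho(N)$. Then $B$ is an \emph{$M$-matrix} when $\tau(B)>0$, and an \emph{$M_0$-matrix} when $\tau(B)\geq0$. A matrix is \emph{irreducible} when the digraph of its nonzero off-diagonal entries is strongly connected. The Perron--Frobenius theorem \cite[Chapter~8]{HJ}, applied to $N$ and $N^T$, states the following for a $Z$-matrix~$B$.
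\begin{itemize}
\item
The number $\tau(B)$ is the least real eigenvalue of $B$. It has an eigenvector $x\gneqq0$, which we call a Perron vector of $B$.
\item
If $B$ is irreducible, then $p^TB=\tau(B)p^T$ for some $p>0$.
\end{itemize}

\subsection{Column sufficient matrix}

Call $x\in\R^n$ a \emph{witness} for $A$ if
\begin{align}\label{witness}
S_xAx\lneqq0,
\end{align}
that is, if all products $x_i(Ax)_i$ are nonpositive and at least one is negative. A matrix is \emph{column sufficient} if it has no witness \cite{CPV}. With $I=\{i;\ x_i>0\}$, $J=\{i;\ x_i<0\}$ and $u=(x_I,-x_J)$, condition \eqref{witness} becomes
$$
\begin{pmatrix}A_{I,I}&-A_{I,J}\\-A_{J,I}&A_{J,J}\end{pmatrix}u\lneqq0,\quad u>0,
$$
which is the form used in \cite{Hla}. Every matrix with a negative eigenvalue has a witness, since
\begin{align}\label{eig}
Ax=\lambda x,\ \ \lambda<0,\ \ x\neq0
\quad\Longrightarrow\quad
S_xAx=\lambda|x|\lneqq0.
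\end{align}

We begin with (A). The inequality we need is a signed variant of the comparison-matrix estimate familiar from interval analysis \cite{Neu}. It can also be read as a matrix form of Kato's inequality \cite{Kat}.

\begin{lemma}\label{lmmKey}
If $\Ac$ is a $Z$-matrix, then $S_xAx\geq\uA|x|$ for all $A\in\iA$ and $x\in\R^n$.
\end{lemma}

\begin{proof}
We have $a_{ii}\geq\underline{a}_{ii}$, and $|a_{ij}|\leq|a^c_{ij}|+a^\Delta_{ij}=-\underline{a}_{ij}$ for $i\neq j$. Hence $\sgn(x_i)a_{ij}x_j\geq\underline{a}_{ij}|x_j|$ for all $i,j$. Sum over $j$.
\end{proof}

\begin{proposition}\label{propZ}
Suppose that $\Ac$ is a $Z$-matrix and $\uA$ is irreducible. Then $\iA$ is strongly column sufficient if and only if $\tau(\uA)\geq0$.
\end{proposition}

\begin{proof}
``If.'' Take $p>0$ with $p^T\uA=\tau(\uA)p^T\geq0$. By Lemma~\ref{lmmKey}, a witness $x$ for some $A\in\iA$ would give
\begin{align}\label{chain}
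0>p^TS_xAx\geq p^T\uA|x|\geq0.
\end{align}

``Only if.'' If $\tau(\uA)<0$, then $\uA$ has a witness by \eqref{eig}.
\end{proof}

This contains (A). Indeed, for a $Z$-matrix midpoint we have $\underline{a}_{ij}\leq-a^\Delta_{ij}$ whenever $i\neq j$, so $\uA$ is irreducible if $\Ad$ is.

The proof in \cite{Hla} restricts the matrix to the support of a witness, where irreducibility may be lost. It then needs a witness of maximal support, a case distinction and a perturbation. These steps disappear here because Lemma~\ref{lmmKey} also holds in the rows with $x_i=0$.

We turn to (B), for which semidefiniteness of the midpoint is not needed.

\begin{proposition}\label{propSym}
For symmetric $\Ac$ and $\Ad$, all members of $\iA$ are column sufficient if and only if all of them are positive semidefinite.
\end{proposition}

\begin{proof}
``If.'' A witness $x$ for $A$ satisfies $x^TAx=\sum_ix_i(Ax)_i<0$.

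``Only if.'' Given $A\in\iA$ and $x\in\R^n$, choose $s\in\{\pm1\}^n$ with $D_sx=|x|$. Since $|A-\Ac|\leq\Ad$,
\begin{align}\label{quad}
x^TAx\geq x^T\Ac x-|x|^T\Ad|x|=x^TA_{ss}x.
\end{align}
The matrix $A_{ss}\in\iA$ is symmetric, and by \eqref{eig} it has no negative eigenvalue. So the right-hand side is nonnegative.
\end{proof}

The proof in \cite{Hla} moves from $\Ac$ towards $A_{ss}$ up to the boundary of the semidefinite cone. It then builds a witness from a null vector, by cases on the sign pattern and with an auxiliary radius matrix. An eigenvector of $A_{ss}$ itself replaces this construction.

The ingredients of our argument are known. Inequality \eqref{quad} is Rohn's \cite{Roh}, and the case $\Ad=0$ is classical. The closest precedent is the theorem of Rohn and Rex \cite{RR} that, for symmetric data, the strong $P$-matrix property coincides with strong positive definiteness.

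The proof of (A) and (B) is now complete. The rest of the section collects further uses of the two inequalities. First, \eqref{chain} does not require $p$ to be an eigenvector, and this settles the reducible case, which (A) does not cover.

\begin{proposition}\label{propLP}
Suppose that $\Ac$ is a $Z$-matrix. Then $\iA$ is strongly column sufficient if and only if the system $\uA^Tp\geq0$, $p\geq e$ has a solution.
\end{proposition}

\begin{proof}
``If.'' A witness would again give \eqref{chain}.

``Only if.'' If there is no solution, Farkas' lemma provides $u,v\geq0$ with $\uA u+v=0$ and $e^Tv>0$. Choose $i$ with $v_i>0$ and put $x:=u+\eps e_i\geq0$, where $\eps>0$ is so small that $(\uA x)_i<0$. For $j\neq i$ we have $(\uA x)_j=-v_j+\eps\underline{a}_{ji}\leq0$. Since $x_i>0$, the vector $x$ is a witness for~$\uA$.
\end{proof}

For a single $Z$-matrix it is known that column sufficiency can be tested on nonnegative vectors (see, e.g., the discussion in \cite{YP}), and we claim no priority for the case $\Ad=0$. As observed in \cite{Hla}, column sufficiency is invariant under $A\mapsto D_sAD_s$ for $s\in\{\pm1\}^n$; a witness $x$ is simply replaced by $D_sx$. Thus the test also applies, after this change of signs, whenever $D_s\Ac D_s$ is a $Z$-matrix.

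For completeness we include the general characterization \cite[Propositions~10 and~11]{Hla}. Its original proof is already short, and ours is essentially the same. The inequality behind it is \cite[Theorem~2.1]{RR}.

\begin{proposition}\label{propGen}
The following are equivalent:
\begin{enumerate}[(i)]
\item
$\iA$ is strongly column sufficient;
\item
$A_{ss}$ is column sufficient for all $s\in\{\pm1\}^n$;
\item
there are no disjoint $I,J$ with $I\cup J\neq\emptyset$ and no $u>0$ such that
$$
\begin{pmatrix}\uA_{I,I}&-\oA_{I,J}\\-\oA_{J,I}&\uA_{J,J}\end{pmatrix}u\lneqq0.
$$
\end{enumerate}
\end{proposition}

\begin{proof}
The $(i,j)$ entry of $A_{ss}$ is $\underline{a}_{ij}$ if $s_i=s_j$, and $\overline{a}_{ij}$ otherwise. So (iii) says that no $A_{ss}$ has a witness $x$ with $D_sx=|x|$, and (i)$\Rightarrow$(ii)$\Rightarrow$(iii) follows. For $A\in\iA$ and $D_sx=|x|$ we have
$$
D_sAx\geq D_s\Ac x-\Ad|x|=D_sA_{ss}x.
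$$
Hence, if $x$ is a witness for $A$, it is also one for $A_{ss}$. This gives (iii)$\Rightarrow$(i).
\end{proof}

\subsection{Copositive matrix}

\emph{Copositivity} of $A$ means that $x^TAx\geq0$ whenever $x\gneqq0$, and \emph{strict copositivity} that $x^TAx>0$ for all such $x$. The next statement contains \cite[Proposition~4]{Hla}.

\begin{proposition}
Suppose that $\uA$ is a symmetric $Z$-matrix. Then copositivity holds strongly if and only if $\tau(\uA)\geq0$, and strict copositivity holds strongly if and only if $\tau(\uA)>0$.
\end{proposition}

\begin{proof}
For $A\in\iA$ and $x\geq0$ we have $x^TAx\geq x^T\uA x\geq\tau(\uA)x^Tx$. Equality holds when $A=\uA$ and $x$ is a Perron vector of~$\uA$.
\end{proof}

\subsection{Semimonotone matrix}

A matrix $A$ is \emph{semimonotone} unless some $x\gneqq0$ satisfies $(Ax)_i<0$ for all $i$ with $x_i>0$. Here and in the next subsection we use a strict version of \eqref{chain}.

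\begin{lemma}\label{lmmStrict}
Suppose that $\Ac$ is a $Z$-matrix and $\tau(\uA)>0$. Then $p^T\uA=e^T$ for some $p>0$. Moreover, if $A\in\iA$ and $S_xAx\leq0$, then $x=0$.
\end{lemma}

\begin{proof}
Write $\uA=\sigma I_n-N$ with $N\geq0$ and $\sigma>\rho(N)$, and take $p^T:=\sum_{k\geq0}\sigma^{-k-1}e^TN^k$. By Lemma~\ref{lmmKey}, $0\geq p^TS_xAx\geq p^T\uA|x|=e^T|x|$.
\end{proof}

We obtain \cite[Proposition~6]{Hla}, with a $Z$-matrix midpoint in place of an $M_0$-matrix.

\begin{proposition}
Suppose that $\Ac$ is a $Z$-matrix. Then semimonotonicity holds strongly if and only if $\tau(\uA)\geq0$.
\end{proposition}

\begin{proof}
``If.'' A vector $x\gneqq0$ violating semimonotonicity of $A\in\iA$ satisfies $S_x(A+\eps I_n)x\leq0$ for small $\eps>0$. This contradicts Lemma~\ref{lmmStrict} for the interval matrix $\iA+\eps I_n$.

``Only if.'' If $\tau(\uA)<0$, a Perron vector of $\uA$ violates its semimonotonicity.
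\end{proof}

\subsection{Principally nondegenerate matrix, $R_0$-matrix and $R$-matrix}

A matrix $A$ is \emph{principally nondegenerate} if it has no singular principal submatrix. It is an \emph{$R$-matrix} if the system
\begin{align}\label{sysR}
x\gneqq0,\quad t\geq0,\quad Ax+te\geq0,\quad x^T(Ax+te)=0
\end{align}
has no solution, and an \emph{$R_0$-matrix} if there is no solution with $t=0$. Let $\langle A\rangle$ have diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. Then $A$ is an \emph{$H$-matrix} if $\tau(\langle A\rangle)>0$. A single argument gives \cite[Propositions~8, 15 and~17]{Hla}.

\begin{proposition}\label{propFour}
Suppose that $\Ac$ is an $M$-matrix. Each of the four properties just defined holds strongly if and only if $\tau(\uA)>0$.
\end{proposition}

\begin{proof}
``If.'' Let $A\in\iA$. A nonzero null vector of a principal submatrix of $A$, padded with zeros, satisfies $S_xAx=0$. A solution of \eqref{sysR} satisfies $S_xAx=-t\sgn(x)\leq0$. Lemma~\ref{lmmStrict} excludes both.

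Next, $\langle A\rangle\geq\uA$ by the first line of the proof of Lemma~\ref{lmmKey}. For $p$ from Lemma~\ref{lmmStrict} and a Perron vector $x$ of $\langle A\rangle$, we get $\tau(\langle A\rangle)p^Tx\geq p^T\uA x=e^Tx>0$. So $A$ is an $H$-matrix.

``Only if.'' Let $\tau(\uA)\leq0<\tau(\Ac)$. The spectral radius is continuous, so some $Z$-matrix $B\in\iA$ on the segment from $\uA$ to $\Ac$ has $\tau(B)=0$. This matrix is singular, and its Perron vector solves \eqref{sysR} for $B$ with $t=0$. Finally, $B=\rho(N)I_n-N$ with $N\geq0$ has a nonnegative diagonal. Thus $\langle B\rangle=B$, and $B$ is not an $H$-matrix.
\end{proof}

The last criterion is \cite[Proposition~9]{Hla}.

\begin{proposition}
Suppose that $\Ac,\Ad$ are symmetric and $\Ac$ is positive definite. Then all members of $\iA$ are principally nondegenerate if and only if all of them are positive definite.
\end{proposition}

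\begin{proof}
``If.'' Principal submatrices of a positive definite matrix are positive definite, hence nonsingular.

``Only if.'' If some member is not positive definite, then by \eqref{quad} some $A_{ss}$ has a nonpositive eigenvalue. By continuity, the least eigenvalue vanishes somewhere on the segment from $\Ac$ to $A_{ss}$. So $\iA$ has a singular member.
\end{proof}

Since $\tau(I_n-\Ad)=1-\rho(\Ad)$, the six corollaries of \cite{Hla} follow together.

\begin{corollary}
Let $\Ac=I_n$.
\begin{enumerate}[(1)]
\item
The condition $\rho(\Ad)\leq1$ characterizes strong semimonotonicity, strong copositivity (for symmetric $\Ad$) and strong column sufficiency (for irreducible $\Ad$).
\item
The condition $\rho(\Ad)<1$ characterizes strong strict copositivity (for symmetric $\Ad$) and the strong version of each property in Proposition~\ref{propFour}.
\end{enumerate}
\end{corollary}

\section{Examples}

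\begin{example}\label{exSym}
Both symmetry assumptions in (B) are needed, even if $x^T\Ac x=x^Tx$ for all~$x$. First take
$$
\Ac=I_2,\quad \Ad=\begin{pmatrix}0&3\\0&0\end{pmatrix}.
$$
For every member, $S_xAx\leq0$ forces $x_2=0$ and then $x_1=0$. So $\iA$ is strongly column sufficient, although $e^T\uA e=-1$. Now take
$$
\Ac=\begin{pmatrix}1&3\\-3&1\end{pmatrix},\quad
\Ad=\begin{pmatrix}0&2\\2&0\end{pmatrix}.
$$
The members are $A=\left(\begin{smallmatrix}1&a\\-b&1\end{smallmatrix}\right)$ with $a,b\in[1,5]$. None has a witness, because
$$
b\,x_1(Ax)_1+a\,x_2(Ax)_2=bx_1^2+ax_2^2\geq0.
$$
Yet $e^T\uA e=-2$.
\end{example}

\begin{example}
In the reducible case, the eigenvalues of $\uA$ do not decide strong column sufficiency. Let
$$
\Ac=I_2,\quad \Ad=\begin{pmatrix}1&1\\0&0\end{pmatrix},
\quad\mbox{so that}\quad
\uA=\begin{pmatrix}0&-1\\0&1\end{pmatrix}.
$$
Here $\uA^Te=0$, and $\iA$ is strongly column sufficient by Proposition~\ref{propLP}. Transposing the radius preserves the eigenvalues of the lower bound, but the new lower bound has the witness $x=(2,1)^T$.
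\end{example}

\section{Conclusion}

Both criteria for strong column sufficiency have the same explanation: if any member fails, then some $A_{ss}$ has a negative eigenvalue. For symmetric data this follows from \eqref{quad}. For a $Z$-matrix midpoint with an irreducible lower bound it follows from Lemma~\ref{lmmKey}, and one may take $A_{ss}=\uA$. Without irreducibility, the linear system of Proposition~\ref{propLP} takes the place of the eigenvalue test. For rational data, strong column sufficiency is therefore decidable in polynomial time whenever the midpoint is a $Z$-matrix.

\end{document}
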